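\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\Atoms}{\mathbf{P}}
\newcommand{\Prof}{\mathbf{O}}
\newcommand{\cube}{\{0,1\}^{\Atoms}}
\newcommand{\bx}{\operatorname{box}}

\begin{document}

\title{Liquid Democracy on Interdependent Issues:\\ When Can Vote Copying Be Both Consistent and Robust?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In liquid democracy a voter may follow different trustees on different issues. If the issues are logically connected, her ballot can be inconsistent and must be repaired before others copy it. The paper asks when this can be done \emph{robustly}: if each voter rarely departs from a common opinion, then so should each ballot, on every acyclic delegation network. We consider deterministic policies that use only a voter's opinion and her trustees' ballots, and that copy whenever copying is consistent. Among these, exactly the premise-based policies are robust to arbitrarily correlated departures. They exist only if some logically independent issues determine all the others. This fails for rankings of three or more alternatives and for binding budgets.

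Our main result is that the same constraints are excluded when opinions are independent and identically distributed (i.i.d.). This holds for all rules, possibly randomized, that see only the ballot to be repaired, and for monotonic deterministic policies that also see the voter's own opinion. On an excluded constraint, each of them turns an arbitrarily small error rate into a constant one on some network. Finally, on suitable networks the individually rational Boolean DeGroot processes of Christoff and Grossi turn an i.i.d.\ near-consensus into a near-consensus on a different opinion, whenever the constraint has at least three models and is not equivalent to a conjunction of literals.
\end{abstract}

{\small \tableofcontents}

\section{Introduction}

Liquid democracy \cite{behrens} lets each voter decide, issue by issue, whether to vote or to follow a trustee, who may follow someone else in turn. Christoff and Grossi \cite{cg16,cg17} pointed out that this freedom conflicts with individual rationality, since values taken from several consistent ballots need not form a consistent ballot. They proposed to read delegation as vote copying, and to let a voter copy only when the result is consistent. They left open which opinions such a process can reach, and how other policies for handling inconsistency would behave.

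A small example shows what can go wrong. There are two projects, $p$ and $q$, and money for one. A ballot approving both is repaired by dropping $q$. Each voter independently wants $q$ with probability $0.99$, and $p$ otherwise. Consider a long line of voters, each following her predecessor on $q$ and a separate direct voter on $p$. The first of these direct voters who wants $p$ forces a repair, and from there on nobody in the line approves $q$. A rare disagreement has become permanent. One may hope that a better policy avoids this. The paper determines, for broad classes of policies, the constraints on which such a policy exists.

\paragraph{Scientific context and contribution}
Ways of restoring consistency have been studied for rankings \cite{brill}, budgets \cite{jain}, general constraints \cite{colley} and cumulative ballots \cite{koppe}. That work concerns mainly the existence and computation of consistent outcomes. Work on opinion diffusion has concentrated on convergence \cite{botan,chistikov}. On a single issue, delegation is known to be able to harm accuracy by concentrating voting weight \cite{kahng}, and influence networks can bias a collective decision when voters are placed according to their opinions \cite{stewart}. The effect studied here has a different cause. In our results on i.i.d.\ opinions the network is fixed before the opinions are drawn, and it is the repairs that multiply the errors.

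Call a set of issues a \emph{basis} if every assignment to it extends to exactly one consistent opinion. A \emph{premise-based} policy copies the trustees on a basis and deduces the rest, in the manner of the premise-based procedure of judgment aggregation \cite{dietrich}. We prove three theorems, all of them worst-case over networks.
\begin{itemize}
\item A deterministic policy, even one that sees the trustees' entire ballots, is robust to correlated errors if and only if it is premise-based (Theorem \ref{thm:correlated}).
\item Without a basis, i.i.d.\ errors already defeat every rule that sees only the ballot to be repaired, and every monotonic deterministic policy that also sees the voter's own opinion. An arbitrarily small error rate grows to a constant. For deterministic rules of the first kind it grows to nearly $1/2$ or more (Theorem \ref{thm:iid}).
\item Apart from issues whose value is fixed, the process of \cite{cg16} is robust to i.i.d.\ errors exactly when the issues are independent or there are only two consistent opinions. In every other case it can reverse a landslide (Theorem \ref{thm:bdp}).
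\end{itemize}
The impossibility result in \cite{cg16}, which is transferred from \cite{dokow}, assumes that delegation yields rational individual ballots. Our results concern the step that produces those ballots.

Several tools are borrowed. The first proof uses a version of fractional block sensitivity and its linear programming dual \cite{tal,gilmer}. The second uses gates and the Helly property from abstract convexity \cite{vandevel}. Lemma \ref{lem:basis} is a relative of the characterization of hypercubes as diametrical median graphs \cite{mulder}, although no median structure is assumed here. Amplifying probabilities by composition goes back to \cite{moore}.

\paragraph{Outline}
Section \ref{sec:prelim} introduces policies, bases and robustness. Section \ref{sec:correlated} treats correlated errors and Section \ref{sec:iid} treats independent errors. Section \ref{sec:bdp} deals with the synchronous process of \cite{cg16}. Section \ref{sec:conclusions} concludes.

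\section{Vote Copying with Integrity Constraints}\label{sec:prelim}

\subsection{Opinions and Delegation Networks}

Fix a finite non-empty set $\Atoms$ of issues and a propositional constraint $\gamma$ with set of models $\Gamma\subseteq\cube$. We assume throughout that every issue takes both values in $\Gamma$. Other issues never cause disagreement and can be deleted.

For $x,y\in\cube$, let $D(x,y)$ be the set of issues on which they differ. For $C\subseteq\cube$, let $\bx(C)$ be the set of all $y$ such that, for every issue $p$, some $u\in C$ has $u(p)=y(p)$. We write $[x,y]$ for $\bx(\{x,y\})$.

A \emph{network} consists of a finite set $N$ of agents and a map $R_p:N\to N$ for each issue $p$. Agent $R_p(i)$ is the \emph{trustee} of $i$ on $p$, and $R_p(i)=i$ means that $i$ does not delegate $p$. A \emph{direct voter} delegates no issue. The network is \emph{acyclic} if $N$ can be ordered so that $R_p(i)\le i$ for all $i$ and $p$. A \emph{profile} $\Prof\in\Gamma^N$ gives each agent $i$ an opinion $O_i$.

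\subsection{Policies}

An agent's \emph{input} is a tuple $s=(s_0,(s_p)_{p\in\Atoms})\in\Gamma\times\Gamma^{\Atoms}$, where $s_0$ is her own opinion and $s_p$ is the ballot of her trustee on $p$. Its \emph{suggestion} is the assignment $y$ with $y(p)=s_p(p)$ for all $p$.

\begin{definition}[Policies and repair rules]
A \emph{policy} is a function $\pi$ from inputs to $\Gamma$ that returns the suggestion whenever the suggestion is in $\Gamma$. It is \emph{issue-wise} if it depends only on $s_0$ and the suggestion $y$, and we then write $\pi(s_0,y)$. An issue-wise policy is \emph{monotonic} if $\pi(s_0,y)=u$ and $y'\in[y,u]$ imply $\pi(s_0,y')=u$.

A \emph{repair rule} assigns to each suggestion $y$ a probability distribution on $\Gamma$, which is concentrated on $y$ when $y\in\Gamma$. Agents make their draws independently of each other and of the profile.
\end{definition}

Policies are thus deterministic, and a deterministic repair rule is an issue-wise policy that ignores $s_0$.

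On an acyclic network the \emph{ballots} $b_i$ are computed in order. Each agent applies the common policy or rule once, with $s_p=b_{R_p(i)}$ if she delegates $p$ and $s_p=O_i$ otherwise. In particular, a direct voter casts her own opinion.

\begin{example}
Keeping one's own opinion when the suggestion is inconsistent is the issue-wise policy of \cite{cg16}. Going through the issues in a fixed order, and accepting each suggested value if it is consistent with the earlier decisions, is a repair rule. So is choosing a nearest model in Hamming distance, with fixed or random tie-breaking.

If ties between nearest models are broken by a linear order that depends on $s_0$, we get a monotonic issue-wise policy. Indeed, moving $y$ towards a nearest model keeps that model nearest and creates no new ties.
\end{example}

\subsection{Bases}

\begin{definition}[Basis]
A set $B\subseteq\Atoms$ is a \emph{basis} of $\gamma$ if restriction to $B$ is a bijection from $\Gamma$ to $\{0,1\}^B$. The \emph{premise-based policy} for $B$ returns the model that agrees with the suggestion on $B$.
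\end{definition}

A premise-based policy is a deterministic repair rule, and it is monotonic.

\begin{example}\label{ex:bases}
The constraint $r\leftrightarrow(p\wedge q)$ has the basis $\{p,q\}$. The following constraints have none.
\begin{itemize}
\item \emph{Rankings} of at least three alternatives, with one issue for each pair, and \emph{binding budgets}, where each project is affordable but not all are affordable together. In both cases, for every issue there are two models that differ only there. A basis would have to contain all issues, but $\Gamma\neq\cube$.
\item \emph{Committees} of size $k$ from $m\ge3$ candidates, where $0<k<m$. For any two candidates there are two committees that differ only by exchanging them, so a basis omits at most one issue. Accepting the whole basis and rejecting the whole basis cannot then both lead to size $k$.
\end{itemize}
\end{example}

Having a basis differs from the condition under which majority voting is consistent. Majority is consistent on $p\to q$, which has no basis, and it can be inconsistent on $r\leftrightarrow(p\wedge q)$.

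\subsection{Robustness}

Let $x\in\Gamma$. One may think of $x$ as the truth, or simply as a widely shared view. Agent $j$ \emph{dissents} if $O_j\ne x$. A \emph{$\delta$-perturbation} of $x$ is a random profile in which each agent dissents with probability at most $\delta$. It is \emph{i.i.d.} if the opinions are independent and identically distributed.

\begin{definition}[Robustness]
A policy or repair rule is \emph{robust} if for every $\varepsilon>0$ there is a $\delta>0$ such that $\Pr(b_i\ne x)\le\varepsilon$ for every acyclic network, agent $i$, model $x$ and $\delta$-perturbation of $x$. It is \emph{i.i.d.-robust} if this holds for all i.i.d.\ $\delta$-perturbations.
\end{definition}

The number $\delta$ may depend on the constraint and the policy, but not on the network.

\begin{fact}\label{fact:premise}
Premise-based policies are robust. For a basis $B$ they satisfy $\Pr(b_i\ne x)\le|B|\delta$.
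\end{fact}
\begin{proof}
For each $p\in B$, the value $b_i(p)$ comes from the opinion of the agent at the end of $i$'s delegation path on $p$. If none of these agents dissents, then $b_i=x$.
\end{proof}

Although robustness concerns single ballots, its failure carries over to whole electorates.

\begin{fact}\label{fact:population}
Suppose that, on some acyclic network and under some $\delta$-perturbation of $x$, an agent's ballot lies in $A\subseteq\Gamma$ with probability at least $\beta$. Then for every $\varepsilon>0$ there are an acyclic network and a $\delta$-perturbation of $x$, i.i.d.\ if the given one is, with the following properties. No connected component contains more than a fraction $\varepsilon$ of the agents. With probability at least $1-\varepsilon$, a fraction at least $1-\delta-\varepsilon$ of the opinions equal $x$, and a fraction at least $\beta-\varepsilon$ of the ballots lie in $A$.
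\end{fact}
\begin{proof}
Add agents who delegate every issue to the given agent, until they form a fraction at least $1-\varepsilon/2$ of the network. Draw their opinions from the common law in the i.i.d.\ case, and give them opinion $x$ otherwise. Take many independent disjoint copies and apply the law of large numbers.
\end{proof}

If $\beta$ is close to $1$ and all members of $A$ differ from $x$ on a fixed issue, a landslide on that issue is reversed. This happens although no agent influences more than a small fraction of the electorate.

\section{Liquid Democracy under Correlated Errors}\label{sec:correlated}

Fix a policy $\pi$. We measure how much error a network can collect on one issue, and show that a finite bound forces $\pi$ to copy certain issues unconditionally.

\subsection{Capacities}

Fix $x\in\Gamma$ and let $\Gamma_p=\{u\in\Gamma\mid u(p)\ne x(p)\}$. A finite non-negative measure $\lambda$ on the profiles of a network is \emph{admissible} if $\lambda(O_j\ne x)\le1$ for every agent $j$. The \emph{capacity} of $p$ at $x$ is
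\[
k_p=\sup\lambda(b_i\in\Gamma_p),
\]
where the supremum is over acyclic networks, agents $i$ and admissible $\lambda$. A single direct voter shows that $k_p\ge1$.

Restricting $\lambda$ to the event $b_i\in\Gamma_p$ and normalizing gives the following observation.
\begin{equation}\label{eq:normalize}
\parbox{0.85\linewidth}{If $0<k<k_p$, then on some acyclic network there is a $(1/k)$-perturbation of $x$ under which some agent's ballot always lies in $\Gamma_p$.}
\end{equation}
We write $\mathbf 1(\cdot)$ for the indicator of a condition.

\begin{lemma}\label{lem:dual}
Suppose that all capacities at $x$ are finite, and let $p\in\Atoms$. There are non-negative numbers $c_0$ and $c_{rq}$, for $r,q\in\Atoms$, such that
\begin{equation}\label{eq:cost}
c_0+\sum_{r,q}c_{rq}k_q\le k_p
\end{equation}
and, for every input $s$,
\begin{equation}\label{eq:cover}
\mathbf 1(\pi(s)\in\Gamma_p)\le c_0\,\mathbf 1(s_0\ne x)+\sum_{r,q}c_{rq}\,\mathbf 1(s_r\in\Gamma_q).
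\end{equation}
\end{lemma}
\begin{proof}
Consider the linear program with a variable $\lambda_s\ge0$ for each input $s$, which maximizes $\sum_s\lambda_s\mathbf 1(\pi(s)\in\Gamma_p)$ subject to
\[
\sum_s\lambda_s\mathbf 1(s_0\ne x)\le1,\qquad
\sum_s\lambda_s\mathbf 1(s_r\in\Gamma_q)\le k_q\quad(r,q\in\Atoms).
\]
By duality it suffices to show that its value is at most $k_p$.

Let $(\lambda_s)$ be feasible and let $0<t<1$. For each pair $(r,q)$ take a separate network $G_{rq}$ given by \eqref{eq:normalize} for the issue $q$ and the number $tk_q$. Add agents $j_r$, for $r\in\Atoms$, where $j_r$ delegates each issue $q$ to the distinguished agent of $G_{rq}$. Add an agent $i$ who delegates each issue $r$ to $j_r$.

For each input $s$ define a random profile as follows. Agent $i$ has opinion $s_0$ and every $j_r$ has opinion $x$. On $G_{rq}$ use the perturbation from \eqref{eq:normalize} if $s_r\in\Gamma_q$, and give everybody opinion $x$ otherwise. Then $j_r$ receives the consistent suggestion $s_r$ and casts it, so $b_i=\pi(s)$.

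Sum these distributions with weights $t\lambda_s$. By the constraints of the program, the resulting measure is admissible. Hence $t\sum_s\lambda_s\mathbf 1(\pi(s)\in\Gamma_p)\le k_p$. Let $t$ tend to $1$.
\end{proof}

Call a literal \emph{protected} if $\pi(s)$ satisfies it whenever the suggestion of $s$ does. This notion does not refer to $x$.

\begin{lemma}\label{lem:protected}
Suppose that all capacities at $x$ are finite. For every model $w\ne x$, some protected literal is true in $x$ and false in $w$.
\end{lemma}
\begin{proof}
Let $D=D(x,w)$, and let $D_0$ consist of the issues of least capacity in $D$. Choose $p\in D_0$ so that $\Gamma_p$ is maximal under inclusion among the sets $\Gamma_q$ with $q\in D_0$. Take the numbers given by Lemma \ref{lem:dual} for $p$.

Let $s^\circ$ be the input with $s^\circ_r=w$ for $r\in D$ and all other entries equal to $x$. Its suggestion is $w$, so \eqref{eq:cover} gives $\sum_{r,q\in D}c_{rq}\ge1$. Together with \eqref{eq:cost}, this yields
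\[
k_p\le k_p\sum_{r,q\in D}c_{rq}\le\sum_{r,q\in D}c_{rq}k_q\le c_0+\sum_{r,q}c_{rq}k_q\le k_p.
\]
Equality holds throughout. So $c_0=0$, the numbers $c_{rq}$ sum to $1$, and they vanish unless $r\in D$ and $q\in D_0$. Fix a pair with $c_{rq}>0$. By \eqref{eq:cover}, for every input $s$,
\begin{equation}\label{eq:veto}
\pi(s)\in\Gamma_p\ \Longrightarrow\ s_r\in\Gamma_q.
\end{equation}

We claim that $\Gamma_p\subseteq\Gamma_r\subseteq\Gamma_q$. If $u\in\Gamma_p\setminus\Gamma_r$, the input with $s_r=x$ and all other entries $u$ has suggestion $u$, which contradicts \eqref{eq:veto}. If $u\in\Gamma_r$, replacing $s^\circ_r$ by $u$ leaves the suggestion $w$ unchanged, so \eqref{eq:veto} gives $u\in\Gamma_q$.

By the choice of $p$, the three sets are equal. Now \eqref{eq:veto} says that $s_r(r)=x(r)$ implies $\pi(s)(r)=x(r)$. Thus the literal on $r$ that is true in $x$ is protected. It is false in $w$ because $r\in D$.
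\end{proof}

\subsection{Characterizing Premise-Based Policies}

\begin{theorem}\label{thm:correlated}
For a policy $\pi$, the following statements are equivalent:
\begin{enumerate}
\item $\pi$ is robust;
\item $\pi$ is premise-based.
\end{enumerate}
If they fail, there are a model $x$ and an issue $p$ such that, for every $\delta>0$, some acyclic network and some $\delta$-perturbation of $x$ give $\Pr(b_i(p)\ne x(p))=1$ for some agent $i$.
\end{theorem}
\begin{proof}
\fbox{$2)\Rightarrow1)$} This is Fact \ref{fact:premise}.

\fbox{$1)\Rightarrow2)$} If some capacity at some model is infinite, then \eqref{eq:normalize} gives the final assertion, and $\pi$ is not robust. It therefore suffices to show that $\pi$ is premise-based when all capacities at all models are finite.

Let $L$ be the set of protected literals, and let $L(x)$ be the set of those true in $x$. By Lemma \ref{lem:protected}, $x$ is the only model that satisfies $L(x)$. Moreover, every subset of $L$ without a complementary pair is satisfied by a model. Indeed, the subset holds in some $y\in\cube$. Since each issue takes both values in $\Gamma$, this $y$ is the suggestion of some input $s$, and $\pi(s)$ is the required model.

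Suppose that $\ell\in L$ and that its complement is not in $L$. Take a model $x$ in which $\ell$ is false. Then $L(x)\cup\{\ell\}$ has no complementary pair, so some model satisfies it. That model must be $x$, a contradiction.

So $L$ consists of both literals on each issue of some set $B$. By the previous observations, every assignment to $B$ extends to exactly one model. Thus $B$ is a basis, and $\pi$ agrees with the suggestion on $B$.
\end{proof}

\subsection{Section Summary}

A robust policy must ignore all delegations outside a basis, and without a basis there is no robust policy. The proof coordinates the errors of many agents. One might therefore suspect that the obstacle disappears when errors are independent. The next section shows that it remains for repair rules and for monotonic issue-wise policies.

\section{Liquid Democracy under Independent Errors}\label{sec:iid}

We look for a network of bounded size that passes an existing error on unchanged, and creates that error when one further voter dissents. A long chain of copies then collects errors. The main task is to show that such a network exists whenever there is no basis.

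\subsection{Convex Sets of Opinions}

Until Section \ref{sec:impossibility} we fix a deterministic repair rule $\rho:\cube\to\Gamma$. Call $C\subseteq\Gamma$ \emph{convex} if $\rho(\bx(C))\subseteq C$. The set $\Gamma$, all singletons, and all intersections of convex sets are convex. Let $I(x,z)$ be the smallest convex set containing $x$ and $z$.

A \emph{module} is an acyclic network with some direct voters, called \emph{sources}, and a distinguished \emph{output} agent. All agents other than the sources delegate every issue. Modules are combined by identifying sources with agents of other modules.

\begin{fact}\label{fact:convex}
The following statements hold.
\begin{enumerate}
\item[(a)] Pairwise intersecting non-empty convex sets have a common element.
\item[(b)] If two non-empty convex sets are disjoint, some issue is accepted throughout one and rejected throughout the other.
\item[(c)] For every non-empty convex $K$ and every $v\in\Gamma$, some $g\in K$ lies in $I(t,v)$ for all $t\in K$. We call $g$ a \emph{gate} of $v$ in $K$.
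\item[(d)] Every $u\in I(x,z)$ is the output ballot of a module with two sources, which hold $x$ and $z$.
\end{enumerate}
\end{fact}
\begin{proof}
Consider a family of non-empty convex sets in which no issue is accepted throughout one member and rejected throughout another. Their boxes have a common point $y$, and $\rho(y)$ belongs to every member. This proves (a) and (b). For (c), apply (a) to $K$ and the sets $I(t,v)$ with $t\in K$.

For (d), let $S$ be the set of ballots that such modules can output. It contains $x$ and $z$. Any $y\in\bx(S)$ can be made the suggestion of a new agent, by delegating each issue to the output of a suitable module. So $S$ is convex.
\end{proof}

\begin{definition}[Antipodes]
Let $C$ be convex and let $w\in C$. A point $w'\in C$ is an \emph{antipode} of $w$ in $C$ if $w\notin I(x,w')$ for all $x\in C\setminus\{w\}$. The set $C$ is \emph{antipodal} if each of its points has an antipode in $C$.
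\end{definition}

For independent issues the convex sets are the subcubes, and antipodes are opposite corners. The next two lemmas show that the existence of antipodes forces a cube structure.

\begin{lemma}\label{lem:antipodes}
Let $C$ be an antipodal convex set.
\begin{enumerate}
\item Let $K\subseteq C$ be convex, let $w\in K$, and let $w'$ be an antipode of $w$ in $C$. Every gate of $w'$ in $K$ is an antipode of $w$ in $K$. In particular, $K$ is antipodal.
\item If $w'$ is an antipode of $w$ in $C$, then $I(w,w')=C$.
\item Each $w\in C$ has exactly one antipode in $C$, and it is the only $t\in C$ with $I(w,t)=C$. In particular, taking antipodes is an involution.
\end{enumerate}
\end{lemma}
\begin{proof}
\fbox{Claim 1} If $g$ is such a gate and $t\in K\setminus\{w\}$, then $I(t,g)\subseteq I(t,w')$, and the latter set omits $w$.

\fbox{Claim 2} We use induction on $|C|$. Suppose that $K=I(w,w')$ is not $C$. Take $v\in C\setminus K$ and a gate $g$ of $v$ in $K$. It suffices to show that $K$ contains an antipode $g'$ of $g$ in $C$. The gate property then gives $g\in I(v,g')$ with $v\ne g$, a contradiction.

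If $g=w$, take $g'=w'$. Otherwise let $g'$ be any antipode of $g$ in $C$. The set $L=I(w,g')$ omits $g$, so it is a proper convex subset of $C$. Let $h$ be a gate of $w'$ in $L$. Then $h\in I(w,w')=K$. By Claim 1, $L$ is antipodal and $h$ is an antipode of $w$ in $L$. By induction, $L=I(w,h)\subseteq K$. Hence $g'\in K$.

\fbox{Claim 3} Let $w'$ be an antipode of $w$. By the definition of an antipode, $I(t,w')=C$ forces $t=w$. Any antipode $t$ of $w'$ satisfies this equation by Claim 2, so $w$ is an antipode of $w'$. By the definition again, $I(t,w)=C$ forces $t=w'$. With Claim 2, this gives the result.
\end{proof}

\begin{lemma}\label{lem:basis}
If $\Gamma$ is antipodal, then $\gamma$ has a basis.
\end{lemma}
\begin{proof}
Write $u'$ for the antipode of $u$ in $\Gamma$. A \emph{wall} is a partition of $\Gamma$ into two non-empty convex sets, its \emph{halves}.

We first show that every convex set with at least two points meets both halves of some wall. Inside it, choose a minimal convex set $E$ with at least two points. Any two distinct points $x,w\in E$ satisfy $I(x,w)=E$, so Lemma \ref{lem:antipodes} gives $E=\{x,w\}$. Put
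\[
H=I(x,w'),\qquad H'=I(w,x').
\]
Then $H\cap E=\{x\}$ and $H'\cap E=\{w\}$, so $H$ and $H'$ are disjoint by Fact \ref{fact:convex}(a). To see that they cover $\Gamma$, take $v\in\Gamma$. By symmetry, assume that $x$ is a gate of $v$ in $E$. Then $x$ belongs to $L=I(w,v)$. By Lemma \ref{lem:antipodes}, a gate of $w'$ in $L$ is the antipode of $w$ in $L$, which is $v$. Since $x\in L$, it follows that $v\in I(x,w')=H$. So $\{H,H'\}$ is a wall as required.

No proper convex subset of $\Gamma$ contains a point together with its antipode. Taking antipodes therefore exchanges the two halves of every wall. Let $\{H,H'\}$ and $\{J,J'\}$ be any walls with $H\cap J=\emptyset$. Taking antipodes gives $H'\cap J'=\emptyset$, so $H=J'$ and the walls coincide. Thus halves of distinct walls always intersect.

Choose one half of each wall. By Fact \ref{fact:convex}(a), the chosen halves have a common point. Their intersection is convex and no wall splits it, so that point is unique. By Fact \ref{fact:convex}(b), each wall is the partition of $\Gamma$ by the value of some issue. One such issue for each wall forms a basis.
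\end{proof}

\subsection{Ratchets}

Let $C$ be convex and let $w\in C$. Let $\bar w^C\in\bx(C)$ be obtained from $w$ by reversing every issue that is not constant on $C$, and put $w^C=\rho(\bar w^C)$. This element of $C$ is a natural candidate for an antipode of $w$. Its failure to be one is what we exploit.

\begin{definition}[Ratchet]
A \emph{ratchet} is a triple of models $(x,z,w)$ such that, for $C=I(x,z)$, we have $w\in C\setminus\{x\}$ and $w\in I(x,w^C)$.
\end{definition}

The requirement $C=I(x,z)$ will allow a \emph{single} dissenter to create an error. This is what makes independent errors sufficient.

\begin{lemma}\label{lem:ratchet}
If $\gamma$ has no basis, then a ratchet exists.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basis}, there is a minimal convex set $C$ that is not antipodal. It has at least two points. Call $x\in C$ a \emph{generator} if $I(x,z)=C$ for some $z$. We need a generator $x$ and a point $w\in C\setminus\{x\}$ with $w\in I(x,w^C)$.

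Let $M$ be the intersection of the maximal proper convex subsets of $C$. These subsets are antipodal, and they cover $C$ because singletons are convex. Every $v\in C\setminus M$ is a generator. Indeed, take such a subset $K$ that omits $v$, a gate $g$ of $v$ in $K$, and the antipode $g'$ of $g$ in $K$. Then $I(v,g')$ contains $g$, and hence contains $I(g,g')=K$. It also contains $v$, so it equals $C$.

\fbox{$M=\emptyset$} Take a point $w$ with no antipode in $C$. Then $w\in I(x,w^C)$ for some $x\in C\setminus\{w\}$, and $x$ is a generator.

\fbox{$M\ne\emptyset$} Take any $w\in M$. Suppose first that $w^C\notin M$. Then $w^C$ is a generator, so $I(x,w^C)=C$ for some $x$, which is also a generator. We have $x\ne w$, since a maximal proper convex subset containing $w^C$ contains $w$ too. So $x$ and $w$ are as required.

Suppose now that $w^C\in M$. Choose a maximal proper convex subset $K$ of $C$ that contains a point outside $M$. Let $t$ be the antipode of $w$ in $M$, and let $x$ be the antipode of $t$ in $K$. Since $I(x,t)=K\ne M$, we have $x\notin M$. So $x$ is a generator different from $w$. By Lemma \ref{lem:antipodes}, a gate of $x$ in $M$ is the antipode of $t$ in $M$, which is $w$. As $w^C\in M$, the gate property gives $w\in I(x,w^C)$.
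\end{proof}

\begin{lemma}\label{lem:module}
Let $(x,z,w)$ be a ratchet. There is a module with three sources, called \emph{anchor}, \emph{carry} and \emph{trigger}, that behaves as follows when the anchor holds $x$.
\begin{enumerate}
\item If the carry holds $w$ and the trigger holds $x$, then every agent receives a consistent suggestion and the output is $w$.
\item If the carry holds $x$ and the trigger holds $z$, then the output under $\rho$ is $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C=I(x,z)$ and $D=D(x,w)$. No issue in $D$ is constant on $C$, so $\bar w^C$ agrees with $x$ on $D$.

By Fact \ref{fact:convex}(d), for each $u\in C$ we can attach to the anchor and the trigger a module $T_u$ that outputs $u$ when they hold $x$ and $z$. Add an agent $h$. She delegates $D$ to the carry, and each issue $q\notin D$ to the output of some $T_u$ with $u(q)=\bar w^C(q)$. Since $w\in I(x,w^C)$, we can attach to the carry and $h$ a module $T$ that outputs $w$ when they hold $x$ and $w^C$. The output of $T$ is the output of the whole module.

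In case 1, all agents of the modules $T_u$ cast $x$. So $h$ receives the suggestion $w$. Both sources of $T$ then cast $w$, and so do all its agents. In case 2, agent $h$ receives $\bar w^C$ and casts $w^C$. So $T$ outputs $w$.
\end{proof}

No repair takes place in case 1, so that case holds under every policy and every repair rule.

\subsection{Impossibility}\label{sec:impossibility}

\begin{theorem}\label{thm:iid}
Suppose that $\gamma$ has no basis. There is a constant $c>0$, depending only on $\gamma$, with the following property. For every repair rule and every monotonic issue-wise policy there is a model $x$ such that, for every $\delta\in(0,\frac12]$, some acyclic network and some i.i.d.\ $\delta$-perturbation of $x$ give
\[
\Pr(b_i\ne x)\ge c
\]
for some agent $i$. For a deterministic repair rule, this probability can be made larger than $\frac12-\delta$.
\end{theorem}
\begin{proof}
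In each case we construct distinct models $x,w$, an i.i.d.\ $\delta$-perturbation of $x$, and a module as in Lemma \ref{lem:module}. When the anchor holds $x$ and the trigger and internal agents receive random opinions, the module will satisfy
\begin{equation}\label{eq:step}
\begin{aligned}
\Pr(\text{output}=w)&\ge1-\delta &&\text{if the carry holds }w,\\
\Pr(\text{output}=w)&\ge\theta\delta &&\text{if the carry holds }x.
\end{aligned}
\end{equation}
Here $x$, $w$ and $\theta\in(0,1]$ do not depend on $\delta$.

\fbox{Repair rules} Let $\rho(y)$ be a most likely outcome of the rule on $y$. Take a ratchet $(x,z,w)$ for $\rho$ and its module, and let $m$ be the number of its agents other than the sources. Give each agent opinion $z$ with probability $\delta$, and $x$ otherwise. Each agent follows $\rho$ with probability at least $1/|\Gamma|$, whatever the earlier draws. By Lemma \ref{lem:module}, \eqref{eq:step} holds with $\theta=|\Gamma|^{-m}$. For a deterministic rule it holds with $\theta=1$.

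\fbox{Monotonic policies} Fix $z_0\in\Gamma$ and put $\rho(y)=\pi(z_0,y)$. Again take a ratchet $(x,z,w)$ for $\rho$ and its module, with $m$ agents other than the sources. Each agent is independently \emph{selected} with probability $\delta$. A selected agent receives $z$ or $z_0$ by a fair coin, and the others receive $x$.

We modify the module so that it imitates $\rho$ with constant probability. Let $i$ be an agent other than a source, and let $y$ be her suggestion in case 2 of Lemma \ref{lem:module}. Put $u=\pi(z_0,y)$ and $v=\pi(x,y)$. Replace $i$ by agents $i_0,\dots,i_L$, where $L=\lceil1/\delta\rceil$. Agent $i_0$ delegates as $i$ did. For $l\ge1$, agent $i_l$ delegates $D(y,u)$ to $i_{l-1}$ and all other issues as $i$ did. Those who followed $i$ now follow $i_L$.

If $i_0$ receives a consistent suggestion, all these agents cast it. So case 1 of the lemma is preserved.

Suppose instead that $i_0$ receives $y$. Let $y'$ agree with $v$ on $D(y,u)$ and with $y$ elsewhere. Then $y'\in[y,u]\cap[y,v]$, so monotonicity gives $\pi(z_0,y')=u$ and $\pi(x,y')=v$. Agent $i_l$ receives $y'$ if her predecessor casts $v$, and receives $u$ if her predecessor casts $u$. Thus the ballots equal $v$ until the first selected agent. If that agent receives $z_0$, she and all later agents cast $u$. This has probability at least $\frac12(1-(1-\delta)^{L+1})>\frac14$.

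These events are independent for the $m$ replaced agents, and the trigger holds $z$ with probability at least $\delta/2$. Hence \eqref{eq:step} holds with $\theta=\frac12\,4^{-m}$.

\fbox{The chain} Take $n$ copies of the module, with one common anchor and separate triggers. The carry of the first copy is the anchor, and the carry of each later copy is the output of the previous one. Condition on the anchor holding $x$. Let $a_j$ be the output ballot of copy $j$, with $a_0=x$, and put
\[
\alpha_j=\Pr(a_j=w),\qquad\beta=\max_{0\le j\le n}\Pr(a_j\ne x).
\]
The trigger and the internal randomness of copy $j$ are independent of $a_{j-1}$. So \eqref{eq:step} gives
\[
\alpha_j\ge(1-\delta)\alpha_{j-1}+\theta\delta(1-\beta).
\]
With $\theta_n=\theta(1-(1-\delta)^n)$, we obtain $\beta\ge\alpha_n\ge\theta_n(1-\beta)$. Removing the conditioning, some output differs from $x$ with probability at least
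\[
(1-\delta)\,\frac{\theta_n}{1+\theta_n}.
\]
For $n=\lceil1/\delta\rceil$ this is at least $\theta/8$. There are only finitely many deterministic repair rules for $\gamma$, so $m$ can be bounded in terms of $\gamma$ alone. This gives $c$. If $\theta=1$, the bound tends to $(1-\delta)/2>\frac12-\delta$ as $n$ grows.
\end{proof}

For fixed $\gamma$, the networks that reach error $c$ have $O(1/\delta)$ agents for repair rules and $O(1/\delta^2)$ agents for monotonic policies. If enough agents are added who follow $i$ on every issue, the majority outcome is $b_i$. It then differs from $x$ with probability at least $c$. For $\delta<\frac12$, a direct majority vote in the same electorate returns $x$ with probability tending to $1$.

\begin{corollary}
For a constraint $\gamma$, the following statements are equivalent:
\begin{enumerate}
\item $\gamma$ has a basis;
\item some policy is robust;
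\item some repair rule is i.i.d.-robust;
\item some monotonic issue-wise policy is i.i.d.-robust.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement 1 implies the others by Fact \ref{fact:premise}. The converses follow from Theorems \ref{thm:correlated} and \ref{thm:iid}.
\end{proof}

\subsection{Rankings and Budgets}

Theorem \ref{thm:iid} gives a constant error probability. For rankings and budgets, a direct argument brings it close to $1$.

\begin{fact}\label{fact:rankings}
Let $\gamma$ describe rankings or a binding budget, as in Example \ref{ex:bases}. For every repair rule there are distinct models $x,w$ such that, for every $\delta\in(0,\frac12)$, some acyclic network and some i.i.d.\ $\delta$-perturbation of $x$ give $\Pr(b_i=w)\ge1-2\delta$ for some agent $i$.
\end{fact}
\begin{proof}
For rankings, obtain $y$ from a ranking by arranging three consecutive alternatives in a cycle, and let $Z$ consist of their three comparisons. For budgets, let $Z$ be a minimal unaffordable set, and let $y$ approve exactly $Z$. In both cases no model agrees with $y$ on $Z$, and reversing any one issue of $Z$ turns $y$ into a model.

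Some $p\in Z$ is therefore reversed with probability at least $1/|Z|$ when $y$ is repaired. Let $z$ be $y$ with $p$ reversed. Choose models $x,w$ that differ only on $p$, with $x(p)=y(p)$. Give each agent opinion $z$ with probability $\delta$, and $x$ otherwise.

Start with a direct voter and append $n$ agents. Each delegates $p$ to her predecessor and all other issues to a separate direct voter. If the predecessor agrees with $x$ on $p$, the agent departs from $x$ on $p$ with probability at least $\delta/|Z|$. Otherwise her suggestion is $w$ or $z$, and she keeps the departure. So the last agent casts $w$ with probability at least $(1-\delta)\bigl(1-(1-\delta/|Z|)^{n-1}\bigr)$, which exceeds $1-2\delta$ for large $n$.
\end{proof}

\subsection{Excursus: Seeing Entire Ballots}

Theorem \ref{thm:iid} does not extend to all policies. The following criterion, which we use again in Section \ref{sec:bdp}, yields a counterexample.

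\begin{fact}\label{fact:disjoint}
Let $f:\Gamma^N\to\Gamma$ and $x\in\Gamma$. Suppose that $f(\Prof)=x$ or $f(\Prof')=x$ whenever no agent dissents in both $\Prof$ and $\Prof'$. Then $\Pr(f(\Prof)\ne x)\le2\delta$ under every i.i.d.\ $\delta$-perturbation of $x$.
\end{fact}
\begin{proof}
If nobody dissents, $f$ returns $x$. So we may assume that the probability of dissent is exactly $\delta>0$. Let $k=\lfloor1/\delta\rfloor$. Couple $k$ profiles with the given law so that each agent dissents in at most one of them. At most one of the $k$ values of $f$ differs from $x$. The probability is therefore at most $1/k\le2\delta$.
\end{proof}

\begin{example}\label{ex:full}
Let $\gamma$ require exactly one of three issues to be accepted. It has no basis. Consider the following policy. If the trustees on two issues cast the same ballot, cast that ballot. Otherwise cast the suggestion if it is consistent, and one's own opinion if not. This respects consistent suggestions, because two issues determine a model.

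A ballot differs from $x$ only if at least two of the three entries $s_p$ do. Any two such pairs of entries overlap. By induction along the network, if no agent dissents in both of two profiles, then no ballot differs from $x$ in both. By Fact \ref{fact:disjoint}, the policy is i.i.d.-robust.
\end{example}

\subsection{Section Summary}

For repair rules and monotonic issue-wise policies, assuming independent errors makes no further constraint safe. The reason is geometric. Either the opinions that repairs generate form a cube, whose coordinates are a basis, or there is a module that both creates and preserves an error.

\section{Individually Rational Boolean DeGroot Processes}\label{sec:bdp}

The policy of \cite{cg16} need not be monotonic, and it is applied by all agents simultaneously and repeatedly. It therefore requires a separate argument. On an arbitrary network, the \emph{individually rational Boolean DeGroot process} starts from $\Prof^0=\Prof$. At time $t$, agent $i$ receives the suggestion $y$ with $y(p)=O^t_{R_p(i)}(p)$. She sets $O_i^{t+1}=y$ if $y\in\Gamma$, and $O_i^{t+1}=O_i^t$ otherwise.

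An agent's value on an issue that she does not delegate never changes. On an acyclic network, each agent is therefore stable at most one step after her other trustees are, and the process converges. We call the process \emph{i.i.d.-robust} if for every $\varepsilon>0$ there is a $\delta>0$ such that $\Pr(O_i^t\ne x)\le\varepsilon$ for all networks, agents, times, models $x$ and i.i.d.\ $\delta$-perturbations of $x$.

\subsection{A Pattern in the Constraint}

For $x\in\Gamma$, put $\mathcal D_x=\{D(x,u)\mid u\in\Gamma\}$.

\begin{lemma}\label{lem:pattern}
Suppose that $\Gamma\ne\cube$ and $|\Gamma|\ge3$. There are a model $x$, a minimal non-empty set $D\in\mathcal D_x$, a set $Z\in\mathcal D_x$ that meets $D$, and a set $Y\subseteq Z\setminus D$ with $Y\notin\mathcal D_x$.
\end{lemma}
\begin{proof}
Some models $x,u$ satisfy $[x,u]\not\subseteq\Gamma$. Otherwise reversing any issue in any model would give a model, and $\Gamma$ would be $\cube$. Choose such a pair with $U=D(x,u)$ of least size. Then $|U|\ge2$.

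Suppose that $[x,u]$ contains a third model $v$, and take $q\in D(x,v)$. By minimality $[x,v]\subseteq\Gamma$, so reversing $q$ in $x$ gives a model $x'$. By minimality again, $[x',u]\subseteq\Gamma$. Any $y\in[x,u]\setminus\Gamma$ therefore agrees with $x$ on $q$. Take $D=\{q\}$, $Z=U$ and $Y=D(x,y)$.

Suppose now that $[x,u]\cap\Gamma=\{x,u\}$, and take any third model $v$. Exchanging $x$ and $u$ if necessary, we may assume that $Z=D(x,v)$ meets $U$. The set $Z\setminus U$ is non-empty. If it has a subset $Y\notin\mathcal D_x$, take $D=U$. Otherwise take $D=\{q\}$ with $q\in Z\setminus U$, and $Y=\{r\}$ with $r\in Z\cap U$.
\end{proof}

\subsection{Reversing a Landslide}

\begin{theorem}\label{thm:bdp}
The following statements are equivalent:
\begin{enumerate}
\item the individually rational Boolean DeGroot process for $\gamma$ is i.i.d.-robust;
\item $\Gamma=\cube$ or $|\Gamma|=2$.
\end{enumerate}
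If they fail, there are distinct models $x,w$ with the following property. For every $\delta\in(0,\frac12)$ there are an acyclic network and an i.i.d.\ $\delta$-perturbation of $x$ under which some agent's limit opinion is $w$ with probability at least $1-2\delta$.
\end{theorem}
\begin{proof}
\fbox{$2)\Rightarrow1)$} If $\Gamma=\cube$, each value $O_i^t(p)$ is copied from one fixed initial opinion. The error probability is then at most $|\Atoms|\delta$.

Let $|\Gamma|=2$. An agent differs from $x$ at time $t+1$ only if, at time $t$, all her trustees differ from $x$, or both she and some trustee do. Any two such sets of agents intersect. By induction, if no agent dissents in both of two initial profiles, then at no time does an agent differ from $x$ in both runs. Fact \ref{fact:disjoint} bounds the error probability by $2\delta$.

\fbox{$1)\Rightarrow2)$} Suppose that statement 2 fails. We prove the final assertion. Take $x,D,Z,Y$ from Lemma \ref{lem:pattern}, and put $E=D\cap Z\ne\emptyset$. Identify each assignment with the set of issues on which it differs from $x$, and let $w$ be the model $D$. Each agent independently starts at $\emptyset$, $D$ or $Z$, with probabilities $1-\delta$, $\delta/2$ and $\delta/2$.

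The network has a direct voter $e_0$ and agents $a_j,e_j$ for $1\le j\le n$.
\begin{itemize}
\item Agent $a_j$ keeps $Y$ for herself, delegates $D$ to $e_{j-1}$, and delegates the remaining issues to $e_0$.
\item Agent $e_j$ delegates $E$ to $a_j$, delegates $D\setminus E$ to $e_{j-1}$, and delegates the remaining issues to $e_0$.
\end{itemize}
Assume that $e_0$ starts at $\emptyset$. Every suggestion received by $e_j$ is a subset of $D$. By the minimality of $D$, she can adopt only $\emptyset$ or $D$. Her opinion therefore always meets $D$ in $\emptyset$, $E$ or $D$.

If $a_j$ starts at $Z$, then her opinion contains $E$ at all times. Indeed, her suggestion is always $Y$, $Y\cup E$ or $Y\cup D$, and the first of these is inconsistent. If in addition $e_j$ starts at $D$, then $e_j$ stays at $D$, since she never receives the suggestion $\emptyset$.

Next, if $e_{j-1}$ has limit opinion $D$, then so does $e_j$. If $a_j$ starts at $Z$, her opinion always contains $E$, as we have just seen. Otherwise it is always disjoint from $Y$, so her suggestion is eventually $D$ and she adopts it. In both cases the suggestion of $e_j$ is eventually $D$.

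Thus $e_n$ has limit opinion $w$ as soon as $e_0$ starts at $\emptyset$ and some pair $(a_j,e_j)$ starts at $(Z,D)$. This has probability
\[
(1-\delta)\bigl(1-(1-\delta^2/4)^n\bigr),
\]
which exceeds $1-2\delta$ for large $n$.
\end{proof}

The proof of Fact \ref{fact:population} applies unchanged to limit opinions. So, outside the two cases of the theorem, there are electorates in which almost everybody starts at $x$ and almost everybody ends at $w$, although opinions are drawn independently and no agent influences more than a small fraction of the others.

\section{Conclusions}\label{sec:conclusions}

We have considered three requirements on liquid democracy with interdependent issues. Ballots should be consistent. A voter should copy the ballots cast by her trustees whenever that is consistent. Rare errors should remain rare on every acyclic network. Among deterministic policies, and with correlated errors, only premise-based voting meets all three. With i.i.d.\ errors, repair rules and monotonic issue-wise policies still cannot meet them unless the constraint has a basis.

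The results separate the two readings of liquid democracy discussed in \cite{cg16}. A system can first trace each delegation to the agent who votes on that issue, and only then repair each ballot, without passing repairs on. Its error probability is at most $|\Atoms|\delta$ for every constraint. The price is that a voter may disagree with the ballots her trustees finally cast, even when she could have followed them consistently. Such systems lie outside our model, as do systems that optimize over the whole profile.

Three questions remain open. We do not know whether monotonicity can be removed from Theorem \ref{thm:iid}, nor whether its constant can always be brought close to $1$, as in Fact \ref{fact:rankings}. Finally, Example \ref{ex:full} shows that access to entire ballots helps under independent errors, and the constraints on which it suffices remain to be characterized.

\end{document}
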